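# A short proof of the statistical rate of nonlinear recovery in generative models with heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the recovery of a vector in the range of an $L$-Lipschitz generative model $G:\mathbb R^k\to\mathbb R^d$ from non-Gaussian measurements with an unknown link and heavy-tailed responses. Wei, Yang and Wang (2019) proved that a truncated score estimator attains error $\varepsilon$, with exponential confidence, from $m=\mathcal O(k\varepsilon^{-2}\log(L/\varepsilon))$ samples. We give a short, elementary proof of this theorem, with the same estimator and assumptions and a slightly better bound. Taylor's formula for $e^{-u^2/2}$ shows that the empirical score vector has subgaussian tails in every direction on a single event determined by the responses. A union bound over dyadic nets then finishes the proof, and the rate for ReLU networks follows from the same tail bound. For second order links, we show that the published bounds need an additional bias term when the measurements are non-Gaussian, and we prove the corrected bounds.

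## 1. Introduction

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be independent samples from the single index model

$$y=f\big(\langle \mathbf x,G(\theta^*)\rangle,\ \xi\big).\tag{1}$$

Here $\mathbf x\in\mathbb R^d$ has a known density $p$, the noise $\xi$ is independent of $\mathbf x$, and the link $f$ is unknown. The generator $G:\mathbb R^k\to\mathbb R^d$ is known and $L$-Lipschitz. The scale of the signal can be absorbed into $f$, so we normalize $\|G(\theta^*)\|_2=1$.

If $S=-\nabla\log p(\mathbf x)$ is the score, then $\mathbb E[yS]$ is a multiple of $G(\theta^*)$. The estimator of Wei et al. (2019) clips each $y_i$ at a level $\tau$, averages the vectors $\widetilde y_iS_i$, and projects the average onto the range of $G$. Their main theorem bounds its error when $S$ is subgaussian and $y$ has slightly more than four moments.

The difficulty is that $\widetilde y_i$ and $S_i$ are dependent and $\tau$ grows with $m$. At confidence $1-e^{-u}$, Bernstein's inequality gives a deviation of order $\sqrt{u/m}+\tau u/m$ in a fixed direction. A union bound over the range of $G$ requires $u\gtrsim k$, and the second term then spoils the rate once $k\gg m/\tau^2$. We remove that term with the inequality

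$$e^{az-a^2/2}\le 1+az+\tfrac12a^2e^{z^2/2},\qquad a,z\in\mathbb R.\tag{2}$$

We take $a$ proportional to the response and $z$ to be a marginal of the score. The right side is then only quadratic in the heavy-tailed variable.

### 1.1. Related works

The proof in (Wei et al., 2019) rests on a uniform bound for a heavy-tailed multiplier process, their Lemma 5.2, whose chaining proof is deferred to a supplement. The same truncation level appears in (Goldstein et al., 2018), where elliptical measurements are treated by generic chaining. The general theory of dependent heavy-tailed multipliers is due to Mendelson (2016). He symmetrizes, splits each Rademacher sum into large and small coordinates, and controls the order statistics of both factors along the chain. The multiplier inequality of Han & Wellner (2019) concerns multipliers independent of the design.

The closest short argument is that of Liu & Liu (2022). Following Plan et al. (2017), they treat the estimator as a projection, and they work on the event that $m^{-1}\sum_i y_i^2$ is bounded. We borrow both ideas. Their concentration step requires Gaussian measurements, for which the component of $\mathbf x$ orthogonal to the signal is independent of $y$, and their failure probability is polynomial. Gaussian measurements are also assumed in (Liu & Scarlett, 2020) and, for second order links, in (Liu et al., 2022). Truncated score estimators for sparse signals were studied by Yang et al. (2017).

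Our geometric steps are standard. The sum over dyadic nets is the elementary chaining argument used for generative models by Bora et al. (2017), who also count the linear pieces of a ReLU network. Subtracting a quadratic term in the exponent is a basic device for self-normalized sums (de la Peña et al., 2004; Bercu & Touati, 2008; Delyon, 2009). There one subtracts the square of the whole summand, which here would depend on the direction. In (2) only the square of the multiplier is subtracted, so one event serves all directions.

### 1.2. Our contributions

- We prove the main theorem of (Wei et al., 2019), their Theorem 3.1, and remove the factor $\sqrt{(1+\kappa)/\kappa}$ from its bound. Given Stein's identity, the entire proof is in Section 5.1. It uses Taylor's formula, the Cauchy–Schwarz and Markov inequalities, and the volume bound for nets. It needs no symmetrization, order statistics, or result from empirical process theory.
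- We deduce their ReLU bound, Theorem 3.2, from the same tail estimate.
- We show by example that their Theorems 4.1 and 4.2, on second order links, fail as printed for some non-Gaussian measurements. We prove these theorems with an explicit bias term, which vanishes in the Gaussian case.

Our four theorems carry the same numbers as their counterparts in that paper.

### 1.3. Notations

We write $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$ and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_{L_q}$. For a random vector, $\|S\|_{\psi_2}$ is the supremum of $\|\langle S,w\rangle\|_{\psi_2}$ over unit vectors $w$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letter $C$ denotes absolute constants.

The closed ball of radius $r$ about the origin of $\mathbb R^k$ is $\mathcal B^k(r)$. By comparison of volumes, an $\epsilon$-separated subset of this ball has at most $(1+2r/\epsilon)^k$ points. Hence every subset of the ball contains an $\epsilon$-net of itself of at most this size.

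## 2. Model definitions

Throughout, the coordinates $x_1,\dots,x_d$ of $\mathbf x$ are i.i.d. with a differentiable density $p_0$. We put $s_0=-p_0'/p_0$, so that $S=(s_0(x_1),\dots,s_0(x_d))$, and we write $S_i$ for the score of $\mathbf x_i$. Derivatives of $f$ are taken in its first argument.

### 2.1. First order link function and Stein's identity

**Assumption 2.1** (First order link). *The link is differentiable, $\lambda:=\mathbb E f'(\langle\mathbf x,G(\theta^*)\rangle,\xi)$ exists and is nonzero, and $\lambda G(\theta^*)\in G(\mathcal B^k(r))$.*

When $y$ and $yS$ are integrable, Stein's identity (Stein et al., 2004) gives

$$\mathbb E[yS]=\lambda G(\theta^*).\tag{3}$$

To verify it, regard $y$ as a function $g$ of $x_j$, with all other variables fixed. For almost all their values, $gp_0$ and its derivative $(g'-gs_0)p_0$ are both integrable, so the derivative integrates to zero. Averaging over the fixed variables gives the $j$-th coordinate of (3).

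### 2.2. Second order link function and Stein's identity

**Assumption 2.2** (Second order link). *Both $f$ and $p_0$ are twice differentiable, $\lambda_1:=\mathbb E f''(\langle\mathbf x,G(\theta^*)\rangle,\xi)>0$, and $\theta^*\in\mathcal B^k(r)$.*

The second order score is $T(\mathbf x)=SS^T-\operatorname{diag}(s_0'(x_1),\dots,s_0'(x_d))$. When the expectations exist and the boundary terms vanish, two integrations by parts give (Janzamin et al., 2014)

$$\mathbb E[yT(\mathbf x)]=\lambda_1G(\theta^*)G(\theta^*)^T.\tag{4}$$

We use (4) only to evaluate the bias term in Section 4.

## 3. Main results on first order links

### 3.1. Theoretical results for Lipschitz generative models

The following moment condition, taken from (Wei et al., 2019), is in force for the rest of the paper.

**Assumption 3.1.** *The variable $s_0(x_1)$ is subgaussian, and $\|y\|_{L_q}\le\sigma$ for some $q>4$.*

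The entries of $S$ are independent and centered, so $K:=4\|S\|_{\psi_2}$ is finite. For every unit vector $w$, expanding the exponential gives

$$\mathbb E\exp\big(\langle S,w\rangle^2/K^2\big)\le\sum_{j\ge0}\frac{(2j)^j}{16^j\,j!}\le\sum_{j\ge0}(e/8)^j\le2.\tag{5}$$

Fix $\kappa\in(0,q/4-1)$. The truncated responses are

$$\widetilde y_i=\operatorname{sign}(y_i)\min(|y_i|,\tau),\qquad \tau=\sigma\,(m/h)^{1/(2+2\kappa)},\tag{6}$$

where $h=1$ for first order links. The estimator is

$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathcal B^k(r)}\ \|G(\theta)\|_2^2-2\langle v,G(\theta)\rangle,\qquad v=\frac1m\sum_{i=1}^m\widetilde y_iS_i.\tag{7}$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\delta>0$ and $\eta,\beta\ge1$, and put*

$$U=\eta+k\log(2+2Lr/\delta),\qquad b=1+\beta m^{-\kappa/(1+\kappa)},\qquad \overline C=80K\sigma\sqrt{2b}.$$

*With probability at least $1-e^{-\eta}-e^{-\beta}$, every solution of (7) obeys*

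$$\|G(\widehat\theta)-\lambda G(\theta^*)\|_2\le\overline C\sqrt{\frac Um}+\sqrt{\overline C\delta}\,\Big(\frac Um\Big)^{1/4}.$$

*For $\delta=\varepsilon$, the error is at most $\varepsilon$ once $m\ge9\overline C^2U/\varepsilon^2$. Since $b\le2\beta$, a sample size $m=\mathcal O(k\varepsilon^{-2}\log(2+2Lr/\varepsilon))$ suffices.*

**Remark 3.1.** Wei et al. (2019) state the bound for $\delta\in(0,r)$, with $\beta(1+\kappa)/\kappa$ in place of $b$ and $\log(4Lr/\delta)$ in place of $\log(2+2Lr/\delta)$. Our logarithm is at most theirs when $\delta\le Lr$, which covers their whole range if $L\ge1$. It is at most five times theirs when $\delta\le3Lr$. Some such restriction is implicit in their statement, since for small $L$ the quantity $\eta+k\log(4Lr/\delta)$ could otherwise be zero or negative. The form above needs no restriction.

### 3.2. Theoretical results for ReLU generative model

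Now let $G$ be a network with $n$ layers, each of width at most $d$:

$$G(\theta)=\big(\mathbf W_n(\cdots(\mathbf W_1\theta)_+\cdots)_+\big)_+,\tag{8}$$

where $(\cdot)_+$ is the coordinatewise positive part. If $\lambda>0$, then $\lambda G(\theta^*)=G(\lambda\theta^*)$ lies in the range of $G$.

**Theorem 3.2.** *Let $G$ be given by (8), let $f$ be differentiable with $\lambda>0$, and minimize (7) over all of $\mathbb R^k$. For $\eta,\beta\ge1$ and $\overline C$ as in Theorem 3.1, with probability at least $1-e^{-\eta}-e^{-\beta}$ every solution obeys*

$$\|G(\widehat\theta)-\lambda G(\theta^*)\|_2\le\overline C\sqrt{\frac{\eta+kn\log(2d)}m}.$$

## 4. Main results on second order links

### 4.1. Theoretical results for Lipschitz generative models

Let $Q(\mathbf x)$ be a symmetric $d\times d$ matrix such that, for some $\nu>0$,

$$\mathbb E\exp\big(|w^TQ(\mathbf x)w'|/\nu\big)\le2\quad\text{for all unit vectors }w,w'.\tag{9}$$

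We consider the estimator

$$\widehat\theta\in\operatorname*{argmax}_{\theta\in\mathcal B^k(r):\ \|G(\theta)\|_2=1}G(\theta)^TMG(\theta),\qquad M=\frac1m\sum_{i=1}^m\widetilde y_iQ(\mathbf x_i).\tag{10}$$

Adding a multiple of the identity to $M$ does not change the maximizers. The relevant bias is therefore

$$\Delta=\min_{c\in\mathbb R}\big\|\mathbb E[yQ(\mathbf x)]-\lambda_1G(\theta^*)G(\theta^*)^T-cI\big\|_{\rm op}.\tag{11}$$

Two choices of $Q$ are of interest. For both, (9) follows from (5) and convexity of the exponential.

- The choice $Q=SS^T$ gives the estimator of (Wei et al., 2019), with $\nu=K^2$. By (4), $\Delta$ is half the difference between the largest and smallest of the numbers $\mathbb E[ys_0'(x_j)]$. It vanishes for Gaussian measurements, where $s_0'$ is constant.
- The choice $Q=T$ has $\Delta=0$. If in addition $\mathbb E\exp(|s_0'(x_1)|/K')\le2$, we may take $\nu=K^2+K'$.

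**Theorem 4.1.** *Suppose Assumption 2.2 holds and $Lr\ge1$. Use (6) with $h=k\log(4Lr)$, and assume $m\ge h$. For $\delta\in(0,1)$ and $\eta,\beta\ge1$, put*

$$\rho=\frac C{\lambda_1}\left(\nu\sigma\sqrt{\frac{\beta(1+\kappa)}\kappa}\sqrt{\frac{\eta+k\log(4Lr/\delta)}m}+\Delta\right).$$

*With probability at least $1-e^{-\eta}-e^{-\beta}$, every solution of (10) obeys*

$$\|G(\widehat\theta)G(\widehat\theta)^T-G(\theta^*)G(\theta^*)^T\|_F\le\rho+\sqrt{\rho\delta}.$$

For $Q=SS^T$ and $\Delta=0$, this gives the published bound. The left side also dominates $\min_\pm\|G(\widehat\theta)\pm G(\theta^*)\|_2$. The sign cannot be recovered from (10) in general, because the objective is even.

### 4.2. Theoretical results for ReLU generative model

**Theorem 4.2.** *Let $G$ be given by (8), and drop the radius constraint from Assumption 2.2 and from (10). Use (6) with $h=kn\log(2d)$, and assume $m\ge h$. For $\eta,\beta\ge1$, with probability at least $1-e^{-\eta}-e^{-\beta}$ every solution obeys*

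$$\|G(\widehat\theta)G(\widehat\theta)^T-G(\theta^*)G(\theta^*)^T\|_F\le\frac C{\lambda_1}\left(\nu\sigma\sqrt{\frac{\beta(\eta+kn\log(2d))}m}+\Delta\right).$$

**Remark 4.1** (The bias term is needed). In deriving their equation (11), Wei et al. (2019) discard the diagonal correction in $T$, and their bounds contain no $\Delta$. The resulting estimator can be inconsistent.

Take $k=d=2$, $G(\theta)=\theta_+$, $r=1$, $\theta^*=e_1$, and $p_0(u)\propto\exp(-\sqrt{1+u^2})$. Then $s_0^2=1-(1+u^2)^{-1}$ and $s_0'=(1+u^2)^{-3/2}$. The functions $1,s_0^2,s_0'$ are linearly independent, so their Gram matrix under $p_0$ is invertible. Some linear combination $f$ of them therefore satisfies

$$\mathbb Ef(x_1)=0,\qquad\mathbb E[f(x_1)s_0(x_1)^2]=-1,\qquad\mathbb E[f(x_1)s_0'(x_1)]=-2.$$

Let $y=f(x_1)$. Both $y$ and $S$ are bounded, and (4) gives $\lambda_1=-1+2=1$, so all the assumptions hold. However, $\mathbb E[ySS^T]=\operatorname{diag}(-1,0)$. Its quadratic form has $e_2$ as its only maximizer among nonnegative unit vectors. By the law of large numbers, (10) with $Q=SS^T$ gives $G(\widehat\theta)\to e_2$ almost surely, whereas $G(\theta^*)=e_1$.

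## 5. Proofs of main results

### 5.1. Proof of Theorem 3.1

We begin with the scalar inequality.

**Lemma 5.1.** *Inequality (2) holds for all real $a$ and $z$.*

*Proof.* The function $\phi(u)=e^{-u^2/2}$ satisfies $\phi''(u)\le u^2e^{-u^2/2}\le1$. Taylor's formula gives $\phi(z-a)\le(1+az)\phi(z)+a^2/2$. Divide by $\phi(z)$. ∎

For the truncation error, note that $|y-\widetilde y|\le|y|^{2+\kappa}/\tau^{1+\kappa}$ and $4+2\kappa<q$. Hence

$$\|y-\widetilde y\|_{L_2}\le\sigma^{2+\kappa}/\tau^{1+\kappa}=\sigma\sqrt{h/m}.\tag{12}$$

The next lemma is the only other place where the heavy tails enter.

**Lemma 5.2.** *Let $h=1$ and $A=\{\sum_i\widetilde y_i^2\le2bm\sigma^2\}$. Then $\mathbb P(A^c)\le e^{-\beta}$. Moreover, for every unit vector $w$ and every $u\ge1$,*

$$\mathbb P\Big(A\cap\Big\{\langle v-\lambda G(\theta^*),w\rangle>4K\sigma\sqrt{bu/m}\Big\}\Big)\le e^{-u}.$$

*Proof.* By rescaling $y$ we may assume $\sigma=1$, so that $b=1+\beta\tau^2/m$. Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb Ee^{\widetilde y^2/\tau^2}\le e^{2/\tau^2}$. Markov's inequality gives

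$$\mathbb P(A^c)\le e^{-2bm/\tau^2}e^{2m/\tau^2}=e^{-2\beta}.$$

Put $z=\langle S,w\rangle/K$, $z_i=\langle S_i,w\rangle/K$, $\mu=\mathbb E[\widetilde yz]$, and $X=\sum_i(\widetilde y_iz_i-\mu)$. For any $s>0$, apply (2) with $a=s\widetilde y$, followed by Cauchy–Schwarz and (5):

$$\mathbb E\,e^{s\widetilde yz-s^2\widetilde y^2/2}\le1+s\mu+\frac{s^2}2\big(\mathbb Ey^4\cdot\mathbb Ee^{z^2}\big)^{1/2}\le e^{s\mu+s^2}.$$

The definition of $A$ and the independence of the samples now yield

$$\mathbb E\big[\mathbf 1_Ae^{sX}\big]\le e^{bms^2}\,\mathbb E\exp\Big(sX-\frac{s^2}2\sum_i\widetilde y_i^2\Big)\le e^{(b+1)ms^2}\le e^{2bms^2}.$$

Markov's inequality with $s=\sqrt{u/(2bm)}$ gives $\mathbb P(A\cap\{X>\sqrt{8bmu}\})\le e^{-u}$. Finally, (5) implies $\mathbb Ez^2\le1$, so by (3) and (12),

$$\frac{\langle v-\lambda G(\theta^*),w\rangle}K=\frac Xm+\mathbb E[(\widetilde y-y)z]\le\frac Xm+\frac1{\sqrt m}.$$

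The claim follows because $\sqrt8+1<4$. ∎

It remains to pass from fixed directions to the projection. We state this step so that it also applies to matrices.

**Lemma 5.3.** *Let $\mathcal T$ be the image of a subset of $\mathcal B^k(r)$ under an $L$-Lipschitz map into a Euclidean space. Let $t^*\in\mathcal T$, let $v$ be a random vector, and let $A$ be an event. Let $\delta,\rho>0$, $\eta\ge1$, and $U\ge\eta+k\log(2+2Lr/\delta)$. Suppose that for all $t,t'\in\mathcal T$ and all integers $j\ge1$,*

$$\mathbb P\big(A\cap\{\langle v-t^*,t-t'\rangle>j\rho\|t-t'\|\}\big)\le e^{-2jU}.\tag{13}$$

*Then, with probability at least $\mathbb P(A)-e^{-\eta}$, every point $\widehat t$ of $\mathcal T$ nearest to $v$ satisfies $\|\widehat t-t^*\|\le2\rho+\sqrt{20\rho\delta}$.*

*Proof.* Let $\mathcal N_0=\{t^*\}$. For $j\ge1$, the volume bound provides a $2^{1-j}\delta$-net $\mathcal N_j\subset\mathcal T$ of $\mathcal T$ with

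$$|\mathcal N_j|\le(1+2^jLr/\delta)^k\le e^{j(U-\eta)}.$$

Apply (13) to every pair in $\mathcal N_j\times\mathcal N_{j-1}$, for every $j\ge1$. The exceptional events have total probability at most $\sum_{j\ge1}e^{-2j\eta}\le e^{-\eta}$. We work on $A$, outside these events.

Put $R=\|\widehat t-t^*\|$. Expanding $\|v-\widehat t\|^2\le\|v-t^*\|^2$ gives

$$R^2\le2\langle v-t^*,\widehat t-t^*\rangle.\tag{14}$$

Let $t_j$ be a point of $\mathcal N_j$ closest to $\widehat t$. Then $t_j\to\widehat t$, $\|t_1-t_0\|\le R+\delta$, and $\|t_j-t_{j-1}\|\le3\cdot2^{1-j}\delta$ for $j\ge2$. Therefore

$$\langle v-t^*,\widehat t-t^*\rangle=\sum_{j\ge1}\langle v-t^*,t_j-t_{j-1}\rangle\le\rho\Big(R+\delta+3\delta\sum_{j\ge2}j2^{1-j}\Big)=\rho(R+10\delta).$$

Thus $R^2\le2\rho R+20\rho\delta$, which implies the claim. ∎

To prove the theorem, take $\mathcal T=G(\mathcal B^k(r))$ and $t^*=\lambda G(\theta^*)$. By (7), $G(\widehat\theta)$ is a point of $\mathcal T$ nearest to $v$. Since $\sqrt j\le j$, Lemma 5.2 with $u=2jU$ verifies (13) for $\rho=4K\sigma\sqrt{2bU/m}$. As $20\rho=\overline C\sqrt{U/m}$, Lemma 5.3 gives the stated bound. If $\delta=\varepsilon$ and $m\ge9\overline C^2U/\varepsilon^2$, that bound is at most $\varepsilon/3+\varepsilon/\sqrt3<\varepsilon$. ∎

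### 5.2. Proof of Theorem 3.2

For ReLU networks a single net is enough.

**Lemma 5.4.** *Let $G$ be given by (8). There is a set $\mathcal N$ of unit vectors, with $\log|\mathcal N|\le8kn\log(2d)$, that has the following property. For every $\theta$, some subspace $V$ contains both $G(\theta)$ and $G(\theta^*)$, and $\mathcal N\cap V$ is a $1/4$-net of the unit sphere of $V$.*

*Proof.* By Sauer's lemma (Sauer, 1972), a family of subsets of a $d$-point set that shatters no $k+1$ points has at most $\sum_{i\le k}\binom di\le(2d)^k$ members. This applies to the sets $\{i:\ell_i(\theta)>0\}$ defined by $d$ linear forms $\ell_i$ on $\mathbb R^k$, because any $k+1$ of the forms are linearly dependent.

Once the active nodes of the earlier layers are fixed, the inputs to the next layer are linear in $\theta$. The network thus has at most $(2d)^{kn}$ activation patterns, and on each of them $G$ agrees with a linear map. For each pattern, let $V$ be the span of $G(\theta^*)$ and the range of that map. Its unit sphere has a $1/4$-net of size at most $9^{k+1}\le2^{7k}$. Let $\mathcal N$ be the union of these nets. ∎

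Put $t^*=\lambda G(\theta^*)$, $u=\eta+8kn\log(2d)$, and $\rho=4K\sigma\sqrt{bu/m}$. By Lemma 5.2 and a union bound, with probability at least $1-e^{-\eta}-e^{-\beta}$ we have $\langle v-t^*,w\rangle\le\rho$ for all $w\in\mathcal N$.

Let $V$ be the subspace associated with $\widehat\theta$, and let $B$ be the maximum of $\langle v-t^*,w\rangle$ over unit vectors $w\in V$. The net property gives $B\le\rho+B/4$. By (14), $\|G(\widehat\theta)-t^*\|_2\le2B\le8\rho/3$, which proves the theorem. ∎

### 5.3. Proofs of Theorems 4.1 and 4.2

The error is zero when $d=1$, so assume $d\ge2$. Let $c$ attain the minimum in (11), and put

$$t^*=G(\theta^*)G(\theta^*)^T,\qquad W=M-cI-\lambda_1t^*,\qquad\gamma=\frac\kappa{1+\kappa},\qquad\zeta=\min(\eta,\beta).$$

The truncation level now takes the complexity of $G$ into account, and an estimate of Bernstein type suffices.

**Lemma 5.5.** *For unit vectors $w,w'$ and $u\ge h$, we have $\mathbb P(w^TWw'>\Psi(u))\le e^{-u}$, where*

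$$\Psi(u)=\Delta+10\nu\Big(\sigma\sqrt{\frac um}+\frac{\tau u}m\Big)=\Delta+10\nu\sigma\sqrt{\frac um}\left(1+\sqrt{\frac uh\Big(\frac hm\Big)^\gamma}\right).$$

*Proof.* Put $z=w^TQ(\mathbf x)w'/\nu$. By (9), $\mathbb Ee^{|z|}\le2$, and hence $\mathbb Ez^2\le2$. We use the bounds $e^a\le1+a+a^2e^{|a|}/2$ and $z^2\le9e^{|z|/4}$. For $0<s\le1/(4\tau)$, they give, together with Cauchy–Schwarz,

$$\mathbb Ee^{s\widetilde yz}\le1+s\mathbb E[\widetilde yz]+\tfrac92s^2\,\mathbb E[y^2e^{|z|/2}]\le\exp\big(s\mathbb E[\widetilde yz]+7s^2\sigma^2\big).$$

Choose $1/s=4\tau+\sigma\sqrt{m/u}$. By Markov's inequality, with probability at least $1-e^{-u}$,

$$\frac1m\sum_i\widetilde y_iz_i-\mathbb E[\widetilde yz]\le7s\sigma^2+\frac u{ms}\le8\sigma\sqrt{\frac um}+\frac{4\tau u}m.$$

By (12), replacing $\mathbb E[\widetilde yz]$ with $\mathbb E[yz]$ costs at most $\sigma\sqrt{2h/m}\le2\sigma\sqrt{u/m}$. Multiply by $\nu$ and use (11). ∎

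We next express (10) as a projection. Let $\mathcal T$ consist of the matrices $G(\theta)G(\theta)^T$ with $\theta$ feasible. They all have trace one and Frobenius norm one. Hence $\widehat t=G(\widehat\theta)G(\widehat\theta)^T$ is a point of $\mathcal T$ nearest to $v:=t^*+W/\lambda_1$. Put $R=\|\widehat t-t^*\|_F$. For unit vectors $g,g'$, direct expansion gives

$$\begin{aligned}\langle W,gg^T-g'g'^T\rangle&=(g-g')^TW(g+g'),\\ \|g-g'\|_2\,\|g+g'\|_2&=\sqrt2\,\|gg^T-g'g'^T\|_F.\end{aligned}\tag{15}$$

**The Lipschitz case.** Put

$$\delta_0=\max(\delta,\sqrt{h/m}),\qquad u=\zeta+k\log(4Lr/\delta_0).$$

Since $\delta_0\le1\le Lr$, we have $u\ge h\ge k$ and $u\ge\zeta+k\log(2+2Lr/\delta_0)$. Also,

$$\frac uh\Big(\frac hm\Big)^\gamma\le\Big(\beta+1+\frac12\log\frac mh\Big)\Big(\frac hm\Big)^\gamma\le\frac{3\beta}\gamma,$$

because $a^{-\gamma}\log a\le1/\gamma$ for $a\ge1$. It follows that

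$$\frac{2\sqrt2\,\Psi(u)}{\lambda_1}\le\rho_0:=\frac3{\lambda_1}\Big(\Delta+30\nu\sigma\sqrt{\frac{\beta u}{\gamma m}}\Big).$$

By (15), the map $\theta\mapsto G(\theta)G(\theta)^T$ is $\sqrt2L$-Lipschitz on the feasible set. Since $\Psi(2ju)\le2j\Psi(u)$, Lemma 5.5 and (15) verify (13) with $\rho=\rho_0$, $U=u$, and $A$ the sure event. Apply Lemma 5.3 with $(\sqrt2L,\sqrt2\delta_0,\zeta)$ in place of $(L,\delta,\eta)$. With probability at least $1-e^{-\zeta}\ge1-e^{-\eta}-e^{-\beta}$,

$$R\le2\rho_0+6\sqrt{\rho_0\delta_0}.$$

It remains to replace $\delta_0$ by $\delta$. Cauchy–Schwarz gives $\|\mathbb E[yQ]\|_{\rm op}\le\sqrt2\nu\sigma$. Testing (11) on $G(\theta^*)$ and on a unit vector orthogonal to it shows that both $|\lambda_1+c|$ and $|c|$ are at most $\Delta+\sqrt2\nu\sigma$. Thus $\lambda_1\le2\Delta+3\nu\sigma$. As $h\le\min(u,m)$, this implies $\sqrt{h/m}\le\rho_0$, and so

$$R\le8\rho_0+6\sqrt{\rho_0\delta}.$$

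Since $u\le\eta+k\log(4Lr/\delta)$, Theorem 4.1 follows. ∎

**The ReLU case.** Put $u=\zeta+16h$ and take $\mathcal N$ from Lemma 5.4. By Lemma 5.5 and a union bound, with probability at least $1-e^{-\zeta}$ we have $w^TWw'\le\Psi(u)$ for all $w,w'\in\mathcal N$.

Let $V$ be the subspace associated with $\widehat\theta$, and let $B$ be the maximum of $w^TWw'$ over unit vectors $w,w'\in V$. The net property gives $B\le\Psi(u)+B/2$. By (14) and (15),

$$R\le2\sqrt2\,B/\lambda_1\le4\sqrt2\,\Psi(u)/\lambda_1.$$

Finally, $\log2\le h\le m$ gives $(u/h)(h/m)^\gamma\le18\beta$. Hence $\Psi(u)\le\Delta+C\nu\sigma\sqrt{\beta(\eta+h)/m}$, which proves Theorem 4.2. ∎

## 6. Conclusions

The first order rates of Wei et al. (2019) follow from one scalar inequality and standard nets. On the event that the truncated responses have a bounded empirical second moment, inequality (2) gives subgaussian tails in every direction, whatever the dependence between response and score. The same projection argument covers second order links, once the diagonal correction in the second order score is either retained or counted as bias.
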